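# Normal Critical Values Under Two-way Clustering with Non-Gaussian Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-way clustered panel with serially correlated time effects, the subsampling variance estimator of Miao (2026) is consistent even when the sample mean has a non-Gaussian limit. We determine how far the resulting normal confidence interval can then fall below its nominal level. At 90%, and at every lower level, it never does, so the one-sided 5% test needs no correction. The 95% interval has worst-case limiting coverage 93.5%, and replacing 1.96 by 2.182 restores validity. These guarantees are sharp, and they do not depend on the serial correlation or on the number of interactive factors. They follow from a Chebyshev-type inequality for Gaussian bilinear forms: the normal law has the largest tail probability up to its 95th percentile, and the product of two normals has the largest from 1.959 standard deviations onward.

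## 1 Introduction

Under two-way clustering, a sample mean need not be asymptotically normal. Menzel (2021) shows that when individual and time effects enter only through their interaction, the limit contains products of normal variables, and he proposes a bootstrap for this case. Chiang, Hansen and Sasaki (2024) allow serially correlated time effects and give standard errors for Gaussian limits. Davezies, D'Haultfœuille and Guyonvarch (2025) modify the two-way standard error so that, with independent effects, the test is conservative under non-Gaussian limits. Hounyo and Lin (2026) estimate the interaction spectrally and bootstrap it under serial and spatial dependence. They point out that even a consistent variance estimator need not justify Gaussian inference, and that some drifting limits cannot be estimated uniformly when the variance is known.

Miao (2026) studies two subsampling methods for such panels. The quantile method allows any limit law but has no rule for the subsample size. The variance method has such a rule and a bias correction, but is recommended only for Gaussian limits. Yet the variance estimator itself does not need normality. It averages over many nearly independent small panels, so it converges to the true variance in cases where the usual two-way estimator has a random limit. This raises a question that seems not to have been asked: how wrong can the variance method be when the limit is not Gaussian?

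The answer is the largest tail probability of a Gaussian bilinear form with unit variance. The closest earlier work concerns quadratic forms. Székely and Bakirov (2003) solve the extremal problem for nonnegative forms with a given mean, and Roosta-Khorasani and Székely (2015) obtain related orderings for sums of gamma variables. Hallman (2024) orders the tails of indefinite forms with a given variance, beyond a threshold defined through inflection points of auxiliary densities. His extremal laws are centered gamma laws, which are not bilinear. General inequalities give much larger constants than we need. Gauss's inequality for unimodal laws gives critical values 2.11 at 90% and 2.98 at 95%, and the best values for arbitrary normal scale mixtures are 1.82 and 2.57.

Our main contribution is the exact answer at every confidence level up to 90% and at every level from 95% upward. The two critical values become 1.645 and 2.182. The cutoff at 90% is close to the true boundary, since the normal 91% interval can undercover. The result resembles the theorem of Bakirov and Székely (2006) that the $t$-test survives unequal variances at small significance levels, although here it is the larger significance levels that need no correction. From Székely and Bakirov (2003) we borrow the device of differentiating in the weights and then using unimodality. We apply it over the larger class of generalized gamma convolutions (Bondesson, 1992), where we show that the maximizer is a single gamma law at every threshold.

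Section 2 gives the limit of the studentized mean. Section 3 states the inequality and its consequences, and Section 4 reports numerical values. Appendices A–C prove the theorems, Appendix D contains the lemmas, and Appendix E checks two scalar inequalities.

## 2 Limiting Distribution in Panel Data

### 2.1 Limit of the Studentized Mean

We observe $X_{nt}$ for $n\le N$ and $t\le T$, and estimate $\theta=\mathbb E[X_{nt}]$ by the sample mean $\hat\theta_{NT}$. The law of the array does not change with $(N,T)$.

**Assumption 1** (i) $X_{nt}=f(\alpha_n,\gamma_t,\varepsilon_{nt})$, where $f$ is Borel and the three families of effects are independent and take values in Polish spaces. (ii) The $\alpha_n$ are i.i.d., as are the $\varepsilon_{nt}$, and $\{\gamma_t\}$ is strictly stationary with strong mixing coefficients $\alpha_\gamma(k)$. (iii) For some $p>4$, $\mathbb E|X_{nt}|^p<\infty$ and $\sum_k k\,\alpha_\gamma(k)^{1-4/p}<\infty$.

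Part (iii) follows from Assumption 4 of Miao (2026). Write
$$a_n=\mathbb E[X_{nt}\mid\alpha_n]-\theta,\qquad b_t=\mathbb E[X_{nt}\mid\gamma_t]-\theta,\qquad e_{nt}=X_{nt}-\theta-a_n-b_t .$$

**Assumption 2** $N/T\to c\in(0,\infty)$, and one of the following holds.

- (N) $V:=\operatorname{Var}(a_1)+c\sum_{k\in\mathbb Z}\operatorname{Cov}(b_0,b_k)>0$. We then set $\tau_{NT}=\sqrt N$.
- (D) $a_n=b_t=0$ and $V:=\sum_{k\in\mathbb Z}\operatorname{Cov}(e_{10},e_{1k})>0$. We then set $\tau_{NT}=\sqrt{NT}$.

As in Miao (2026), the rate $\tau_{NT}$ is taken as known. Independently of the data, form $N_b=\lfloor N/b\rfloor$ disjoint groups of $b$ individuals. Let $\hat\theta_{b,l,i,k}$ be the mean of group $i$ over periods $k,\dots,k+l-1$, for $k\le q=T-l+1$. With $\bar\theta$ the average of these means, the subsampling variance estimator is
$$\hat\sigma^2=\frac{\tau_{bl}^2}{N_b\,q}\sum_{i=1}^{N_b}\sum_{k=1}^q(\hat\theta_{b,l,i,k}-\bar\theta)^2 .$$

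**Assumption 3** The sizes $b,l$ are nonrandom, $b,l\to\infty$, $l/T\to0$, and $b/l\to c$.

Let $\xi_j,\eta_j,\zeta$ be independent standard normal variables, and consider
$$Q=\sum_{j\ge1}\lambda_j\xi_j\eta_j+\lambda_0\zeta,\qquad \sum_{j\ge0}\lambda_j^2=1. \tag{1}$$

**Theorem 1** *Under Assumptions 1–3, $\hat\sigma^2\to_pV$, and $\tau_{NT}(\hat\theta_{NT}-\theta)/\hat\sigma\to_dQ$ for some $Q$ of the form (1). In case (N), $Q$ is standard normal.*

Appendix A gives the proof. This theorem is preparatory. The form of the limit goes back to Menzel (2021) and, with dependent effects, to Hounyo and Lin (2026). The consistency is a version of Theorem 2 of Miao (2026). We prove both because we impose neither a summability condition on the interaction nor a separate uniform integrability condition.

**Example 1 (Interactive Factors)** Let $X_{nt}=\sum_j\lambda_j\alpha_{nj}\gamma_{tj}+\lambda_0\varepsilon_{nt}$ with independent standard normal entries. Then $\sqrt{NT}\,\hat\theta_{NT}$ has exactly the law (1). Hence every such law occurs.

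## 3 Coverage of the Variance Method

### 3.1 Sharp Tail Bounds

Let $\varphi$, $\bar\Phi$ and $z_s$ denote the standard normal density, upper tail and $s$-quantile. For real $d>0$, let $\chi_d^2$ be independent of $\zeta$, and define
$$H_d(x)=\mathbb P\Big(|\zeta|\sqrt{\chi^2_d/d}>x\Big),\qquad H_\infty(x)=2\bar\Phi(x).$$
For integer $d$, this is the tail of (1) with $d$ equal factors and $\lambda_0=0$. With $K_\mu$ the modified Bessel function,
$$H_1(x)=\mathbb P(|\xi_1\eta_1|>x)=\frac2\pi\int_x^\infty K_0(u)\,du,\qquad H_2(x)=e^{-\sqrt2x},\qquad H_4(x)=(1+x)e^{-2x}.$$

**Theorem 2** *Let $Q$ be of the form (1).*

*(a) If $0<x\le z_{0.95}=1.6448\ldots$, then $\mathbb P(|Q|>x)\le2\bar\Phi(x)$.*

*(b) If $x\ge1.959$, then $\mathbb P(|Q|>x)\le H_1(x)$.*

*(c) Suppose $\lambda_j^2\le1/d$ for all $j\ge1$, where $d\ge1$. Then for every $x>0$,*
$$\mathbb P(|Q|>x)\le\max_{d\le d'\le\infty}H_{d'}(x).$$
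*If $d\ge2$ and $x^2\ge3+3/d$, this maximum equals $H_d(x)$.*

Appendix B gives the proof. Equality holds in (a) for $Q=\zeta$ and in (b) for $Q=\xi_1\eta_1$. For integer $d$, the bound $H_d(x)$ in (c) is attained by $d$ equal factors. Part (c) thus gives a smaller sharp critical value when no single factor can dominate the variance.

Some gap between (a) and (b) is unavoidable. At $x=z_{0.955}$ we have $H_\infty(x)=0.09$ and $H_1(x)\approx0.0887$, whereas $H_2(x)\approx0.0909$. Neither law is extremal there.

### 3.2 Choice of Critical Value

Define the interval $I(x)=[\hat\theta_{NT}\pm x\hat\sigma/\tau_{NT}]$. Its worst-case limiting coverage is
$$C(x)=\inf\ \lim_{N,T\to\infty}\mathbb P(\theta\in I(x)),$$
where the infimum is over all models satisfying Assumptions 1 and 2.

**Theorem 3** *Let Assumption 3 hold.*

*(a) If $0.10\le\delta<1$, then $C(z_{1-\delta/2})=1-\delta$. Each of the two one-sided errors has limiting probability at most $\delta/2$.*

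*(b) If $0<\delta\le0.05$, then $C(z_{1-\delta/2})=1-H_1(z_{1-\delta/2})$. The smallest $x$ with $C(x)\ge1-\delta$ is $H_1^{-1}(\delta)$, and with this $x$ each one-sided error has limiting probability at most $\delta/2$.*

Appendix C gives the proof. The researcher does not need to know or estimate the $\lambda_j$. Only the consistency of $\hat\sigma^2$ is used. The theorem therefore also covers the bias-corrected estimator of Miao (2026) when both of its pairs of subsample sizes satisfy Assumption 3.

### 3.3 Linear Regression

Consider $Y_{nt}=D_{nt}'\beta+U_{nt}$, where $(D_{nt},U_{nt})$ is generated as in Assumption 1 and has $2p$ finite moments. Suppose $\mathbb E[D_{nt}U_{nt}]=0$ and $\Omega=\mathbb E[D_{nt}D_{nt}']$ is invertible. Let $\hat\beta$, $\hat U_{nt}$ and $\hat\Omega$ be the OLS estimator, the residuals and the sample analogue of $\Omega$. Fix a contrast $r$.

**Corollary 1** *Suppose $X_{nt}=r'\Omega^{-1}D_{nt}U_{nt}$ satisfies Assumption 2. In case (D), suppose also that both projections vanish for every coordinate of $D_{nt}U_{nt}$. Compute $\hat\sigma^2$ from $r'\hat\Omega^{-1}D_{nt}\hat U_{nt}$ under Assumption 3. Then $r'\hat\beta\pm x\hat\sigma/\tau_{NT}$ covers $r'\beta$ with limiting probability at least $C(x)$.*

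This extends the regression result of Miao (2026) to degenerate scores.

## 4 Numerical Values

Table 1 evaluates the formulas of Section 3. It involves no simulation.

| Nominal level | 1 factor | 2 factors | 4 factors | Worst case | Normal critical value | Smallest valid critical value |
|---|---|---|---|---|---|---|
| 90% | 90.6% | 90.2% | 90.1% | 90% | 1.645 | 1.645 |
| 95% | 93.5% | 93.7% | 94.1% | 93.5% | 1.960 | 2.182 |
| 99% | 96.8% | 97.4% | 97.9% | 96.8% | 2.576 | 3.605 |

*Table 1: Limiting coverage of the normal interval with equal factors and $\lambda_0=0$, and its infimum over all models. Critical values are rounded up.*

At 95%, protection against every law in (1) lengthens the interval by about 11%. At 99% it costs 40%. The degenerate design $15\alpha_n\gamma_t+0.1\varepsilon_{nt}$ simulated by Miao (2026) is almost exactly the least favorable model at these two levels.

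## 5 Conclusion and Discussion

The variance method does not require a Gaussian limit. It is valid without change at confidence levels up to 90%. At levels from 95% upward, it is valid with the quantile of a product of two normals, and with no smaller constant.

The results have three limitations. First, for $z_{0.95}<x<1.959$ we prove only the bound in Theorem 2(c), and we do not identify the exact worst case. Second, the coverage statements concern a fixed data generating process with a known rate. They do not cover projections that shrink with the sample size, or the case $a_n=0$ with a nonzero $b_t$ of zero long-run variance. Third, a data-driven subsample size is covered only if it keeps $\hat\sigma^2$ consistent, which we have not studied. It would also be interesting to know whether the 90% guarantee holds with three or more clustering dimensions.

# Appendix

## A Proof of Theorem 1

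*Moments.* Let $Y_t$ be centered and stationary, with mixing coefficients at most $\alpha_\gamma(k)$. Davydov's inequality, applied at the largest gap among four dates, gives the standard bound
$$\mathbb E\Big(\sum_{t\le T}Y_t\Big)^4\le CT^2\|Y_1\|_p^4,$$
where $C$ depends only on $p$ and $\alpha_\gamma$ (see Yokoyama, 1980). This applies to $b_t$, and to $e_{nt}$ conditionally on $\alpha_n$. Hence $R_n=T^{-1/2}\sum_te_{nt}$ has a bounded fourth moment. Given $\gamma=\{\gamma_t\}$, the $R_n$ are i.i.d. and centered, so
$$S:=N^{-1/2}\sum_nR_n\quad\text{satisfies}\quad\mathbb ES^4\le3\mathbb ER_1^4 .$$
In both cases of Assumption 2, therefore, $\tau_{NT}(\hat\theta_{NT}-\theta)$ has a bounded fourth moment. Its variance tends to $V$, since the three components are uncorrelated and their autocovariances are summable.

*Limit law.* In case (N), the interaction contributes $S/\sqrt T\to_p0$. The central limit theorems for the independent sums of $a_n$ and $b_t$ give the limit $N(0,V)$.

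In case (D), the root equals $S$. Put $v(\alpha_n,\gamma_t)=\mathbb E[e_{nt}\mid\alpha_n,\gamma_t]$ and $u_{nt}=e_{nt}-v(\alpha_n,\gamma_t)$. Let $\mathcal H$ be the $L^2$ space of the law of $\alpha_1$. Then
$$V_T:=\mathbb E[R_1^2\mid\gamma]=\Big\|T^{-1/2}\sum_tv(\cdot,\gamma_t)\Big\|_{\mathcal H}^2+T^{-1}\sum_t\mathbb E[u_{1t}^2\mid\gamma_t].$$
A centered stationary sequence in a separable Hilbert space obeys the central limit theorem if its norm has $p>2$ moments and $\sum_k\alpha_\gamma(k)^{1-2/p}<\infty$ (Merlevède, Peligrad and Utev, 1997). Together with the ergodic theorem, this gives
$$V_T\to_d V_\infty:=\omega_0+\sum_{j\ge1}\omega_j\eta_j^2$$
for summable $\omega_j\ge0$. A Taylor expansion yields
$$\big|\mathbb E[e^{isS}\mid\gamma]-e^{-s^2V_T/2}\big|\le\frac{|s|^3\,\mathbb E[|R_1|^3\mid\gamma]}{6\sqrt N}+\frac{s^4V_T^2}{8N},$$
and the right side tends to zero in mean. Thus $S\to_d\zeta\sqrt{V_\infty}$. The fourth moment bound forces $\sum_{j\ge0}\omega_j=V$. Conditioning on the $\eta_j$ in (1) shows that this limit has the law of $\sqrt V\,Q$ with $\lambda_j^2=\omega_j/V$.

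*Consistency.* The variables $Y_{ik}=\tau_{bl}(\hat\theta_{b,l,i,k}-\theta)$ are identically distributed and centered. By the first step, $\mathbb EY_{ik}^2\to V$ and $\mathbb EY_{ik}^4$ is bounded. If $i\ne j$ and $|k-k'|\ge l$, the two subsamples share no individual and no period. For bounded $h$ we then have
$$|\operatorname{Cov}(h(Y_{ik}),h(Y_{jk'}))|\le4\|h\|_\infty^2\,\alpha_\gamma(|k-k'|-l+1).$$
The remaining pairs form a fraction at most $1/N_b+2l/q\to0$. So the average of $h(Y_{ik})$ has vanishing variance. Apply this to truncations of $y$ and $y^2$, and control the truncation error by the fourth moment. The averages of $Y_{ik}$ and $Y_{ik}^2$ converge in probability to $0$ and $V$. Hence $\hat\sigma^2\to_pV$, and Slutsky's lemma completes the proof. ∎

## B Proof of Theorem 2

Fix $x>0$. Put $g(w)=2\bar\Phi(x/\sqrt w)$ for $w>0$, and $g(w)=0$ otherwise. This is the distribution function of the positive stable variable $x^2/\zeta^2$. It is smooth with bounded derivatives, and
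$$g'(w)=xw^{-3/2}\varphi(x/\sqrt w),\qquad g''(w)=\frac{x^2-3w}{2w^2}\,g'(w). \tag{2}$$
Conditioning on the $\eta_j$ gives
$$\mathbb P(|Q|>x)=\mathbb Eg(W),\qquad W=\lambda_0^2+\sum_{j\ge1}\lambda_j^2\eta_j^2 .$$

For a probability measure $\rho$ on $[0,1]$, define $W_\rho\ge0$ by
$$\mathbb Ee^{-sW_\rho}=\exp\Big\{-\int\frac{\log(1+2ws)}{2w}\,\rho(dw)\Big\}, \tag{3}$$
where the integrand equals $s$ at $w=0$. If $\rho$ has finite support, $W_\rho$ is a constant plus independent gamma variables. The general case is a weak limit of these. We have $\mathbb EW_\rho=1$, and the law of $W_\rho$ is weakly continuous in $\rho$.

The variable $W$ corresponds to the measure with mass $\lambda_0^2$ at $0$ and mass $\lambda_j^2$ at $\lambda_j^2$ for each $j\ge1$. The point mass at $1/d$ gives $\chi^2_d/d$, for which $\mathbb Eg(W_\rho)=H_d(x)$. Let $\mathcal E,\mathcal E'$ be independent standard exponential variables, independent of everything else, and define
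$$\Psi_\rho(w)=\mathbb Eg'(W_\rho+2w\mathcal E).$$

(c): This is Lemma 2.

(a): Combine (c), taking $d=1$, with Lemma 4(i).

(b): Keep the first $n$ terms of the sum defining $W$, and spread all the remaining weight equally over $n$ further squared normals. The resulting variables converge to $W$ in probability. It therefore suffices to bound
$$F(w)=\mathbb Eg\Big(\sum_jw_j\eta_j^2\Big)$$
on each finite-dimensional simplex $\{w_j\ge0,\ \sum_jw_j=1\}$. Take a maximizer with $w_1\ge w_2\ge\cdots$. From now on, $W$ and $\Psi$ refer to this maximizer.

If $w_1\le1/2$, part (c) and Lemma 4(ii) give $F(w)\le H_1(x)$.

Suppose $w_1>1/2$. We claim that $w_3=0$. Size-biasing $\chi_1^2$ gives $\chi^2_1+2\mathcal E$, so
$$\partial F/\partial w_j=\mathbb E[\eta_j^2g'(W)]=\Psi(w_j).$$
If $w_3>0$, the first-order conditions give $\Psi(w_1)=\Psi(w_2)=\Psi(w_3)$. Since $w_2,w_3<w_1$, Lemma 1 forces $w_2=w_3=:v$ and $\Psi'(v)>0$. Now replace these two weights by $v+t$ and $v-t$. By polar coordinates and size-biasing, the second derivative of $F$ at $t=0$ is
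$$\mathbb E[(\eta_2^2-\eta_3^2)^2g''(W)]=\tfrac12\mathbb E[(\eta_2^2+\eta_3^2)^2g''(W)]=4\,\mathbb Eg''\big(W+2v(\mathcal E+\mathcal E')\big)=2\Psi'(v)>0 .$$
This contradicts maximality, so at most two weights are nonzero. Lemmas 5 and 4(ii) now give $F(w)\le\max\{H_1(x),H_2(x)\}=H_1(x)$. ∎

## C Proofs of Theorem 3 and Corollary 1

Every law in (1) is continuous and symmetric. By Theorem 1 and Example 1,
$$C(x)=1-\sup_Q\mathbb P(|Q|>x),$$
and the two one-sided errors have equal limiting probabilities. Theorem 2(a) and its equality case prove part (a). Theorem 2(b) and its equality case give $C(x)=1-H_1(x)$ for $x\ge1.959$. This proves part (b), because $C$ is nondecreasing, $H_1$ is strictly decreasing, and both $z_{0.975}$ and $H_1^{-1}(0.05)$ exceed $1.959$.

For the corollary, the moment bounds of Appendix A give $\hat\Omega\to_p\Omega$ and show that the mean of $D_{nt}U_{nt}$ is $O_p(\tau_{NT}^{-1})$. Hence
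$$\tau_{NT}\,r'(\hat\beta-\beta)=\tau_{NT}\hat\theta_{NT}+o_p(1).$$
Next, $\hat\sigma$ is a seminorm of the array of scaled subsample means, and it is bounded by their root mean square. Replacing $\Omega$ by $\hat\Omega$ therefore changes it by $o_p(1)$. Replacing $U_{nt}$ by $\hat U_{nt}$ changes it by $O_p(\tau_{bl}\|\hat\beta-\beta\|)=O_p(\tau_{bl}/\tau_{NT})=o_p(1)$. Theorem 1 now applies to $X_{nt}$. ∎

## D Technical Lemmas and Proofs

### D.1 Lemma 1

**Lemma 1** *For every $\rho$, $\Psi_\rho'(w)=2\,\mathbb Eg''(W_\rho+2w(\mathcal E+\mathcal E'))$. There is $w^*\in[0,\infty]$ such that $\Psi'_\rho>0$ on $(0,w^*)$ and $\Psi_\rho'<0$ on $(w^*,\infty)$.*

*Proof.* The formula follows by differentiating and size-biasing $\mathcal E$.

The function $u(y)=\mathbb Eg'(W_\rho+y)$ is the density of $x^2/\zeta^2-W_\rho$. Stable and gamma laws are self-decomposable, and this property is preserved by reflection, convolution and weak limits. Every self-decomposable law is unimodal (Yamazato, 1978). So for some $m\ge0$ we have $u'\ge0$ on $(0,m)$ and $u'\le0$ on $(m,\infty)$. On the latter interval $u'$ is not identically zero, because $u$ is positive there and tends to zero. It follows that
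$$2w^2e^{m/(2w)}\Psi_\rho'(w)=\int_0^\infty y\,u'(y)\,e^{(m-y)/(2w)}\,dy$$
is strictly decreasing in $w$. ∎

### D.2 Lemma 2

**Lemma 2** *Let $d\ge1$. Among probability measures $\rho$ on $[0,1/d]$, the maximum of $\mathbb Eg(W_\rho)$ is attained at a point mass. If $d\ge2$ and $x^2\ge3+3/d$, it is attained at the point mass at $1/d$.*

*Proof.* A maximizer $\rho$ exists by weak compactness. Put $M_\rho(w)=\int_0^1\Psi_\rho(vw)\,dv$. For another probability measure $\rho'$ and $\rho_t=(1-t)\rho+t\rho'$, we claim that
$$\mathbb Eg(W_{\rho_t})-\mathbb Eg(W_\rho)=\int_0^t\!\int M_{\rho_v}\,d(\rho'-\rho)\,dv. \tag{4}$$
If $g(y)$ is replaced by $e^{-sy}$, then $M_\rho(w)=-\frac{\log(1+2ws)}{2w}\,\mathbb Ee^{-sW_\rho}$, and (4) follows by differentiating (3). Both sides of (4) are bounded linear functionals of $g'\in C_0[0,\infty)$, since $\mathbb EW_\rho=1$. The exponentials span a dense subspace of that space, so (4) holds for our $g$.

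Take $\rho'$ to be a point mass, divide (4) by $t$, and let $t\downarrow0$. Maximality gives $M_\rho(w)\le\int M_\rho\,d\rho$ for all $w\in[0,1/d]$. Thus $\rho$ is concentrated on the maximizers of $M_\rho$. Now
$$w^2M_\rho'(w)=\int_0^wv\,\Psi'_\rho(v)\,dv .$$
By Lemma 1, this has at most one zero on $(0,\infty)$, and it can change sign only from positive to negative. Hence $M_\rho$ has a unique maximizer $w_0$ on $[0,1/d]$, and $\rho$ is the point mass at $w_0$.

Now let $d\ge2$ and $x^2\ge3+3/d$. If $w_0=0$, then $W_\rho=1$ and $M'_\rho(0)=g''(1)>0$, a contradiction. If $w_0=1/d'$ with $d<d'<\infty$, then $M_\rho'(w_0)=0$, which forces $\Psi_\rho'(w_0)<0$. We show that this too is impossible.

By Lemma 1, $\Psi'_\rho(w_0)=2\,\mathbb Eg''(\chi^2_{d'+4}/d')$. Put $u=x\sqrt{d'}$ and $\mu=(d'-1)/2$. Use (2) and the identity
$$\int_0^\infty y^{\nu-1}e^{-(x^2/y+d'y)/2}dy=2(x/\sqrt{d'})^\nu K_\nu(u).$$
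They show that $\Psi_\rho'(w_0)$ has the sign of $u-3R(u)$, where $R=K_\mu/K_{\mu-1}$.

We bound $R$ as in Segura (2011). We have $K_\nu(u)=\int_0^\infty e^{-u\cosh t}\cosh(\nu t)\,dt$, and $\cosh(\mu t)/\cosh((\mu-1)t)$ is nondecreasing because $\mu\ge1/2$. So $R$ is nonincreasing. The Bessel recurrences then give
$$0\ge R'=R^2-\frac{d'-2}{u}R-1 .$$
This quadratic in $R$ has exactly one positive root. Its value at $u/3$ is $(u^2-3d'-3)/9\ge0$. Therefore $R(u)\le u/3$ and $\Psi_\rho'(w_0)\ge0$, a contradiction. Hence $w_0=1/d$. ∎

### D.3 Lemma 3

**Lemma 3** *Let $0<d<d'\le\infty$. After multiplication by a positive function of $x$, the difference $H_d(x)-H_{d'}(x)$ is nondecreasing in $x$.*

*Proof.* Let $\Delta(w)=\mathbb P(\chi_d^2/d>w)-\mathbb P(\chi^2_{d'}/d'>w)$, where $\chi^2_{d'}/d'=1$ if $d'=\infty$. There is $m>0$ with $\Delta\le0$ on $(0,m)$ and $\Delta\ge0$ on $(m,\infty)$. For $d'=\infty$, take $m=1$. Otherwise the ratio of the two densities is proportional to $(e^w/w)^{(d'-d)/2}$, so their difference has signs $+,-,+$, which gives the claim. Since $H_d(x)-H_{d'}(x)=\int g'\Delta$, we obtain
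$$\frac{\sqrt{2\pi}}{x}e^{x^2/(2m)}\{H_d(x)-H_{d'}(x)\}=\int_0^\infty w^{-3/2}e^{\frac{x^2}{2}(\frac1m-\frac1w)}\Delta(w)\,dw .$$
The integrand is nondecreasing in $x$ for each $w$. ∎

### D.4 Lemma 4

**Lemma 4** *(i) If $x\le z_{0.95}$, then $H_d(x)\le H_\infty(x)$ for all $d>0$. (ii) If $x\ge x_0:=2.77/\sqrt2=1.9586\ldots$, then $H_d(x)\le H_1(x)$ for all $d\in[2,\infty]$.*

*Proof.* By Lemma 3, it suffices to take $x=z_{0.95}$ in (i) and $x=x_0$ in (ii).

(i): The density of $\chi^2_d/d$ is proportional to $w^{-1}\exp\{-\frac d2(w-1-\log w)\}$. We use the change of variable of Temme (1979). For $s>0$, let $w_-<1<w_+$ solve $w-1-\log w=s$. On either branch, $|dw|/w=ds/|w-1|$. Define
$$A(w)=\frac{w-1}{g(w)-g(1)}>0,\qquad A(1)=\frac1{g'(1)}.$$
Then $H_d(x)-H_\infty(x)$ is a positive multiple of
$$\int_0^\infty e^{-sd/2}\Big\{\frac1{A(w_+)}-\frac1{A(w_-)}\Big\}\,ds .$$
Appendix E.1 shows that $A(w_-)\le A(w_+)$ for every $s$.

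(ii): Since $x_0^2>3+3/4$, Lemma 2 gives $H_d(x_0)\le H_4(x_0)$ for $d\ge4$. Appendix E.2 gives $H_d(x_0)\le H_2(x_0)$ for $2\le d\le4$. Finally, $H_2(x_0)=e^{-2.77}<0.0627$. The function $K_0$ decreases, and its tabulated values give $\int_2^\infty K_0>0.0971$ and $K_0(2)>0.1138$. Hence
$$H_1(x_0)\ge\tfrac2\pi(0.0971+0.041\times0.1138)>0.064 .\qquad∎$$

### D.5 Lemma 5

**Lemma 5** *For $x>0$ and $\epsilon\in[0,1]$,*
$$G(\epsilon):=\mathbb Eg\Big(\tfrac{1+\epsilon}2\eta_1^2+\tfrac{1-\epsilon}2\eta_2^2\Big)\le\max\{H_1(x),H_2(x)\}.$$

*Proof.* Put $\kappa=\sqrt2x$. In polar coordinates the argument of $g$ is $\mathcal E(1+\epsilon\cos\Theta)$, with $\Theta$ uniform on the circle. The formula for $H_2$ gives $\mathbb Eg(v\mathcal E)=e^{-\kappa/\sqrt v}$. Set
$$B(t)=\tfrac12\big(e^{-\kappa/\sqrt{1+t}}+e^{-\kappa/\sqrt{1-t}}\big).$$
Then $G(\epsilon)=\mathbb EB(\epsilon|\cos\Theta|)$, and so
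$$G(\epsilon)-G(0)=\frac2\pi\int_0^\epsilon B'(t)\arccos(t/\epsilon)\,dt. \tag{5}$$
The sign of $B'(t)$ is that of
$$\kappa\Big(\frac1{\sqrt{1-t}}-\frac1{\sqrt{1+t}}\Big)-\frac32\log\frac{1+t}{1-t}=\sum_{n\text{ odd}}\frac{t^n}{n}\Big\{2\kappa n\binom{2n}{n}4^{-n}-3\Big\}.$$
The term in braces increases to infinity with $n$. Let $n_0$ be the first odd index at which it is nonnegative. The series divided by $t^{n_0}$ is increasing, and it tends to infinity as $t\to1$. So there is $t_0\in[0,1)$ with $B'\le0$ on $(0,t_0)$ and $B'\ge0$ on $(t_0,1)$.

For $\epsilon>0$, let $h(t)=\arccos(\min\{1,t/\epsilon\})/\arccos t$, which lies in $[0,1]$. It is nonincreasing, because $s\mapsto\arccos(e^s)$ is concave, and hence log-concave, on $s<0$. Therefore $B'(t)h(t)\le B'(t)h(t_0)$ for all $t$, and (5) gives
$$G(\epsilon)-G(0)\le h(t_0)\{G(1)-G(0)\}.$$
The lemma follows from $G(0)=H_2(x)$ and $G(1)=H_1(x)$. ∎

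## E Other Technical Details

### E.1 The Inequality $A(w_-)\le A(w_+)$

Here $x^2=2.7055434\ldots$ and $g(1)=0.1$, so $A(0)=10$ and $A(1)=5.8947\ldots$. We use convexity to reduce the inequality to finitely many evaluations. These need the following normal tail probabilities.

| $z$ | 0.75 | 1 | 1.9 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|---|
| $\bar\Phi(z)$ | 0.2266274 | 0.1586553 | 0.0287166 | 0.0062097 | 0.0013499 | 0.0000317 |

*Step 1: the shape of $A$.* Put $h=g-g(1)$, $y=(g')^{-1/2}$ and $P=y-(w-1)y'$. By (2),
$$\frac{y'}y=\frac{3w-x^2}{4w^2},\qquad\frac{y''}{y}=\frac{(x^2-w)(x^2+3w)}{16w^4}.$$
Direct differentiation gives
$$h^3A''=2y^{-4}\{(w-1)-hyP\},\qquad\Big(\frac{w-1}{yP}-h\Big)'=\frac{(w-1)^2y''}{yP^2}. \tag{6}$$
So whenever $P>0$ between $1$ and $w$,
$$h^3A''=\frac{2P}{y^{3}}\int_1^w\frac{(v-1)^2y''(v)}{y(v)P(v)^2}\,dv. \tag{7}$$

On $(0,1)$ we have $h<0$, $y''>0$ and $P'=(1-w)y''>0$. If $P(w)>0$, then (7) applies and gives $A''(w)>0$. If $P(w)\le0$, the first identity in (6) gives the same conclusion. Thus $A$ is convex on $[0,1]$, and in particular $A\le10$ there.

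On $(1,\infty)$ we have $P/y>1/4$, and $y''$ changes sign only at $x^2$. By (7), $A$ is convex on $[1,\bar w]$ and concave beyond $\bar w$, for some $\bar w\in(x^2,\infty]$. Moreover, $A$ increases on $[1,\infty)$, because $x^2<3$ makes $g$ concave there.

*Step 2: a lower bound for $A(w_+)$.* We have $A(x^2)=7.84841\ldots$ and $A'(x^2)=1.37165\ldots$. For $w\ge0$, the tangent at $x^2$ lies above
$$L(w)=4.137+1.3716\,w .$$
At $w=x^2/0.75^2$ the tangent is below $10.74$, while $A>10.78$. By Step 1, $A$ lies above its tangent from $1$ to that point, and exceeds $10$ afterward. Hence
$$A(w)\ge\min\{L(w),10\}\qquad\text{for }w\ge1. \tag{8}$$

*Step 3: comparing the branches.* Suppose first that $w_-\ge x^2/1.9^2$. Since $A(x^2/1.9^2)<5.886<A(1)$, convexity gives $A(w_-)\le A(1)\le A(w_+)$.

For smaller $w_-$, by (8) it suffices to show that $A(w_-)\le L(w_+)$. The pairs are parametrized by $w_-=t/(e^t-1)$ and $w_+=w_-+t$, for $t>0$. The first function is convex and decreasing, so its inverse is convex. Hence $w_+$ is a convex function of $w_-$, with slope $-(1/w_--1)/(1-1/w_+)$.

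Each row below gives the tangent of this function at the stated $t$. Its coefficients are rounded so that $w_+\ge\ell(w_-)$ everywhere.

| Interval for $w_-$ | $t$ | $\ell(w)$ | $L\circ\ell$ at the two ends is at least | $A$ at the two ends is at most |
|---|---|---|---|---|
| $[0,\ x^2/4^2]$ | $3$ | $4.390-7.848w$ | $10.15,\ 8.338$ | $10,\ 8.315$ |
| $[x^2/4^2,\ x^2/3^2]$ | $8/3$ | $4.095-6.178w$ | $8.320,\ 7.206$ | $8.315,\ 7.188$ |
| $[x^2/3^2,\ x^2/2.5^2]$ | $3/2$ | $3.111-2.741w$ | $7.273,\ 6.776$ | $7.188,\ 6.476$ |
| $[x^2/2.5^2,\ x^2/1.9^2]$ | $4/5$ | $2.566-1.707w$ | $6.642,\ 5.901$ | $6.476,\ 5.886$ |

On each interval the convex function $A$ is below the affine function $L\circ\ell$ at both ends, and therefore throughout. Thus $A(w_-)\le L(\ell(w_-))\le L(w_+)$. ∎

### E.2 The Inequality $H_d(x_0)\le H_2(x_0)$ for $2\le d\le4$

Put $k=d/2\in[1,2]$, $\kappa=2.77$ and $u=\kappa\sqrt k$. Let $Y,Y'$ be independent gamma variables with shape $k$ and unit scale. Characteristic functions show that $\zeta\sqrt{\chi_d^2}$ has the law of $Y-Y'$. Also,
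$$\mathbb P(Y>s)=\frac{e^{-s}\,\mathbb E(s+\mathcal E)^{k-1}}{\Gamma(k)},\qquad\mathbb E[e^{-Y'}h(Y')]=2^{-k}\,\mathbb Eh(Y'/2)$$
for any $h\ge0$. By these identities and Jensen's inequality,
$$H_d(x_0)=2\,\mathbb P(Y>u+Y')=\frac{2^{1-k}e^{-u}}{\Gamma(k)}\,\mathbb E\Big(u+\frac{Y'}2+\mathcal E\Big)^{k-1}\le\frac{e^{-u}}{\Gamma(k)}\Big(\frac{u+1+k/2}{2}\Big)^{k-1}.$$

Let $\gamma_E=0.57721\ldots$ be Euler's constant. The function $\log\Gamma(k)+\gamma_E(k-1)(2-k)$ has a double zero at $1$, a zero at $2$, and a negative third derivative. By the remainder formula for Hermite interpolation, it is nonnegative on $[1,2]$. Since $H_2(x_0)=e^{-\kappa}$, we obtain
$$\log\frac{H_d(x_0)}{H_2(x_0)}\le(k-1)\psi(k),\qquad\psi(k)=-\frac{\kappa}{1+\sqrt k}+\gamma_E(2-k)+\log\frac{\kappa\sqrt k+1+k/2}{2}.$$
Each term of $\psi$ is concave. At $k=1.44$ we have $\psi<-0.0107$ and $-0.0109<\psi'<0$. The tangent at that point gives $\psi(k)<-0.0107+0.44\times0.0109<0$ on $[1,2]$. ∎
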